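\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof\,: }}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\size}{\operatorname{size}}

\begin{document}

\title{Riemannian Gaussian Distributions without Homogeneity:\\ Balanced Metrics on Sufficiently Pinched Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Riemannian Gaussian distributions on a homogeneous space of negative curvature, the maximum likelihood estimate of the centre is the centre of mass of the data. The reason is that the normalising factor does not depend on the centre. Call a negatively curved metric on a closed manifold \emph{$\sigma$-balanced} if its universal cover has this property at the dispersion $\sigma$. In the limit $\sigma=\infty$, this means that the Margulis function, the leading coefficient in the volume of large balls, is constant. The present paper proves that there exists $\delta(n)>0$, depending only on the dimension, such that every closed $n$-manifold with curvature in $[-1-\delta(n),-1]$ carries a $\sigma$-balanced metric for each $\sigma\in(0,\infty]$. The metric depends on $\sigma$. In particular, in every dimension $n\geq4$, metrics with constant Margulis function exist on manifolds which admit no locally symmetric metric of negative curvature. For finite $\sigma$, the metrics are obtained by rescaling, from a second result: a closed negatively curved metric is a smooth limit of conformal $\sigma$-balanced metrics, as $\sigma\to0$, exactly when its scalar curvature is constant.
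\end{abstract}

\begin{IEEEkeywords}
Gaussian distribution, Riemannian centre of mass, Margulis function, Patterson--Sullivan measure, conformal metric, Gromov--Thurston manifold
\end{IEEEkeywords}

\section{Introduction}

The Riemannian centre of mass is the usual way of averaging data in a space of negative curvature. Said, Bombrun, Berthoumieu and Manton~\cite{said} justified it statistically, on the space of positive definite matrices, by means of the Gaussian distributions $G(x,\sigma)$. On a Hadamard manifold $X$, these have the density
\begin{equation}\label{eq:pdf}
p(y|\,x,\sigma)=\frac{1}{\zeta(x,\sigma)}\exp\left[-\frac{d^{\,2}(x,y)}{2\sigma^2}\right],\qquad
\zeta(x,\sigma)=\int_X\exp\left[-\frac{d^{\,2}(x,y)}{2\sigma^2}\right]dv(y).
\end{equation}
When $X$ is homogeneous, $\zeta(x,\sigma)$ does not depend on $x$. The maximum likelihood estimate of $x$ is then the centre of mass of the sample, and $x$ is the centre of mass of $G(x,\sigma)$. Later developments of this theory~\cite{said2,said3,chen} also obtain these properties from a transitive group of isometries.

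The present paper asks which manifolds have these properties when no such group is available. It considers the universal cover $X$ of a closed manifold $M$ of negative curvature. The metric is called \emph{$\sigma$-balanced} if $\zeta(\cdot,\sigma)$ is constant.

For large $\sigma$, this condition meets a rigidity question from dynamics. Margulis~\cite{margulis} proved that
\begin{equation}\label{eq:margulis}
\operatorname{vol}B(x,r)\sim c(x)\,e^{h_gr}\qquad(r\to\infty),
\end{equation}
where $h_g>0$ is the entropy and $c$ is a positive continuous function on $M$. The metric is called \emph{$\infty$-balanced} if this \emph{Margulis function} is constant. Propositions \ref{prop:finite} and \ref{prop:infinite} give the statistical meaning of these definitions.

Yue~\cite{yue} showed that a surface has constant Margulis function only if its curvature is constant (see also Knieper~\cite{knieper}). Wu~\cite{wu} extended this to rank one surfaces of non-positive curvature without flat strips. These results raise the question of whether, in higher dimension, a constant Margulis function forces $M$ to be locally symmetric, at least as a smooth manifold.

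The main result, Proposition \ref{prop:main}, is a general existence theorem which goes the other way. \emph{There is $\delta(n)>0$ such that every closed $n$-manifold with curvature in $[-1-\delta(n),-1]$ carries, for each $\sigma\in(0,\infty]$, a smooth $\sigma$-balanced metric of negative curvature.} Nothing is assumed about volume, injectivity radius or spectral gap, and $M$ need not carry a hyperbolic metric. The result therefore applies to the manifolds of Gromov and Thurston~\cite{gt}, as stated in Proposition \ref{prop:gt}. In this respect, it is comparable to the construction of Einstein metrics on such manifolds by Fine and Premoselli~\cite{fine}, although the methods are unrelated.

The case $\sigma=\infty$ follows from Proposition \ref{prop:unif}, which finds an $\infty$-balanced metric in the conformal class of any almost hyperbolic metric. There are two difficulties. First, the equation involves the Patterson--Sullivan measure, which is in general singular, so elliptic theory does not apply. Second, on a large manifold this measure need not be close to uniform, even when the curvature is nearly constant. The first difficulty is met by an energy inequality which holds separately at each point at infinity. The second is met by a homotopy which starts from harmonic measure, and along which solutions are forced to be nearly uniform.

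The case $\sigma<\infty$ follows from Proposition \ref{prop:small}, which characterises constant scalar curvature by the existence of nearby balanced metrics at all small dispersions. This statement, and the word ``balanced'', are modelled on Donaldson's theorem in K\"ahler geometry~\cite{donaldson}.

Two restrictions should be noted. For finite $\sigma$, Proposition \ref{prop:main} uses a rescaling, so the resulting curvature is small compared with $\sigma^{-2}$. Also, each metric is balanced at one prescribed dispersion, so the likelihood statements concern known $\sigma$. Being balanced at all dispersions would imply ball-homogeneity in the sense of~\cite{kv}, which is not considered here.

\section{Riemannian geometry in negative curvature}\label{sec:geo}

Throughout, $(M,g)$ is a smooth closed connected manifold of dimension $n\geq2$ and negative sectional curvature. Its universal cover is $X$, with deck group $\Gamma$, base point $o$, and boundary at infinity $\partial X$. Functions on $M$ are identified with $\Gamma$-invariant functions on $X$. The Laplacian is $\Delta=\operatorname{div}\nabla$, and
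$$h=n-1.$$
Paragraph \ref{subsec:dens} recalls the required measures on $\partial X$. Paragraph \ref{subsec:poisson} describes the Poisson kernel when the curvature is close to $-1$.

\subsection{Busemann functions and equivariant densities}\label{subsec:dens}

For $\xi\in\partial X$, let $b_\xi(x)=\lim_{y\to\xi}\,[d(x,y)-d(o,y)]$. Then $|\nabla b_\xi|=1$. If the curvature lies in $[-a_1^2,-a_0^2]$, then~\cite{heintze}
\begin{equation}\label{eq:hess}
a_0\,(g-db_\xi^2)\leq\nabla^2b_\xi\leq a_1\,(g-db_\xi^2).
\end{equation}
The following facts are also standard. Each $b_\xi$ is smooth, and differentiation of the Riccati equation bounds $\nabla^jb_\xi$, for $j\geq1$, in terms of $n$, $a_0$ and the $C^j$ norm of the curvature. The boundary and its H\"older structure are the same for all negatively curved metrics on $M$. The function $b_\xi$ and its derivatives depend continuously on $(\xi,g)$, for the $C^\infty$ topology on metrics.

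A \emph{cocycle} will mean a family $S=(S_\xi)_{\xi\in\partial X}$ of smooth functions on $X$, vanishing at $o$, such that $\nabla S_\xi(x)$ is $\Gamma$-equivariant and H\"older continuous on the compact space $(X\times\partial X)/\Gamma$. The Busemann functions of any negatively curved metric on $M$ form a cocycle.

\begin{proposition}[Equivariant densities]\label{prop:gibbs}
For each cocycle $S$, there are a unique real number $P=P(S)$ and a non-zero finite measure $\mu$ on $\partial X$, unique up to a factor, such that the measures
$$d\mu_x(\xi)=e^{-S_\xi(x)-P\,b_\xi(x)}\,d\mu(\xi)$$
satisfy $\gamma_*\mu_x=\mu_{\gamma x}$ for all $\gamma\in\Gamma$. The measure $\mu$ has full support, and
$$|P(S)-P(S')|\leq\sup|\nabla S-\nabla S'|.$$
When normalised to have mass one, $\mu$ depends weakly continuously on $\nabla S$, for the uniform norm.
\end{proposition}

\pf Except for the last sentence, this is the existence and uniqueness theorem for Gibbs densities~\cite{ledrappier,pps}. The number $P(S)$ is the pressure of the potential $v\mapsto dS_{v^+}(v)$, where $v^+$ is the endpoint of the geodesic tangent to the unit vector $v$. The last sentence follows from uniqueness, since equivariance passes to weak limits. \eop

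For $S=0$, one has $P=h_g$, and $(\mu_x)$ is the \emph{Patterson--Sullivan density}.

\subsection{The Poisson kernel of an almost hyperbolic metric}\label{subsec:poisson}

Let $\nu_x$ be harmonic measure on $\partial X$, seen from $x$. This is an equivariant family of probability measures. By Anderson and Schoen~\cite{as},
$$d\nu_x=e^{-S^0_\xi(x)}\,d\nu_o,$$
where $S^0$ is a cocycle and each $e^{-S^0_\xi}$ is harmonic. In particular, $P(S^0)=0$. Their Harnack inequality at infinity (\cite{as}, Section 5; see also~\cite{ancona}) gives
\begin{equation}\label{eq:harnack}
e^{-S^0_\xi(x)}\leq C\,e^{-\alpha\,d(x,y)}\,e^{-S^0_\xi(y)}\qquad\text{if $y$ lies on the ray from $x$ to $\xi$.}
\end{equation}
Here $C,\alpha>0$ depend only on $n$ and the curvature bounds. By the local Harnack inequality and elliptic estimates, the derivatives of $S^0_\xi$ are bounded in terms of the curvature and its derivatives.

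Let $R$ be the curvature tensor of $g$, and $R_{-1}$ the tensor of constant curvature $-1$ built from $g$. Put
$$\delta_\ell(g)=\max_{0\leq j\leq\ell}\ \sup_M|\nabla^j(R-R_{-1})|.$$
The following limiting procedure will be used twice. Suppose $\delta_\ell(g_i)\to0$ and $x_i\in X_i$. Normal coordinates at $x_i$ identify $(X_i,x_i)$ with hyperbolic space $(\mathbb H^n,o)$, and the rays from $x_i$ identify $\partial X_i$ with $\partial\mathbb H^n$. The metrics converge in $C^{\ell-1}_{\rm loc}$. If $\xi_i\to\xi$, the ray from a point $x$ to $\xi_i$ stays at bounded distance from the ray from $x_i$ to $\xi_i$. It therefore converges to the hyperbolic ray from $x$ to $\xi$, and $\nabla b_{\xi_i}\to\nabla b_\xi$.

\begin{proposition}[Poisson kernel and Busemann function]\label{prop:poisson}
For every $n$ and $j$, there is $\ell$ such that
$$\sup_\xi\|\nabla S^0_\xi-h\nabla b_\xi\|_{C^j(X)}\longrightarrow0\qquad\text{as }\delta_\ell(g)\to0,$$
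uniformly over all closed $n$-manifolds.
\end{proposition}

\pf Higher derivatives are uniformly bounded, so by interpolation it suffices to treat $j=0$. Take any sequence $(g_i,x_i,\xi_i)$ as above, and normalise $S^0_{\xi_i}(x_i)=0$. A subsequence of $e^{-S^0_{\xi_i}}$ converges in $C^1_{\rm loc}$ to a positive harmonic function $K$ on $\mathbb H^n$, with $K(o)=1$.

Use the half-space model $\{(z,y):y>0\}$, with $\xi=\infty$. By (\ref{eq:harnack}), $K(z,y)\leq Cy^\alpha K(z,1)$ for $y\leq1$. Thus $K$ vanishes continuously on $\{y=0\}$, and its Herglotz measure is concentrated at $\xi$. It follows that $K=e^{-hb_\xi}$, which proves the claim. \eop

\section{Gaussian distributions and balanced metrics}\label{sec:stat}

This section shows that being balanced is exactly what the statistical theory of~\cite{said} requires. Recall that the centre of mass of a distribution $\pi$ on $X$, with finite second moment, is the unique stationary point and minimiser of $x\mapsto\int d^{\,2}(x,y)\,d\pi(y)$.

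\subsection{Finite dispersion}

\begin{proposition}[Likelihood and centre of mass]\label{prop:finite}
For $0<\sigma<\infty$, the following are equivalent.\\
(i) The metric is $\sigma$-balanced.\\
(ii) For every finite sample, and with $\sigma$ known, the likelihood of $x$ is maximal at the centre of mass of the sample.\\
(iii) For every $x\in X$, the centre of mass of $G(x,\sigma)$ is $x$.
\end{proposition}

\pf The log-likelihood is $-N\log\zeta(x,\sigma)-\sum_{i=1}^Nd^{\,2}(x,y_i)/2\sigma^2$, so (i) implies (ii). Applied to a sample of one point $y$, (ii) gives $\nabla\zeta(y,\sigma)=0$, hence (i). Finally, differentiation of (\ref{eq:pdf}), as in~\cite{said}, gives
$$2\sigma^2\,\nabla\log\zeta(x,\sigma)=-\int_X\nabla_xd^{\,2}(x,y)\;p(y|\,x,\sigma)\,dv(y).$$
This proves the equivalence of (i) and (iii). \eop

\subsection{The limit of large dispersion}

The first assertion below is classical (see~\cite{yue,wu}). The limit of the centres of mass which appears in the proof is the barycentre used in~\cite{bcg}.

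\begin{proposition}[The Margulis function]\label{prop:infinite}
The total mass $\mu_x(\partial X)$ of the Patterson--Sullivan density is proportional to $c(x)$. Moreover, the following are equivalent.\\
(i) The metric is $\infty$-balanced.\\
(ii) For all $x,x'$, the ratio $\zeta(x,\sigma)/\zeta(x',\sigma)$ tends to $1$ as $\sigma\to\infty$.\\
(iii) For every $x$, the centre of mass of $G(x,\sigma)$ tends to $x$ as $\sigma\to\infty$.
\end{proposition}

\pf Write $r=d(x,y)$. For each real $\beta$, integration by parts and (\ref{eq:margulis}) give
$$\int_Xe^{\beta r/\sigma^2-r^2/2\sigma^2}\,dv(y)\;\sim\;\sqrt{2\pi}\,h_g\,\sigma\,e^{h_g^2\sigma^2/2}\;c(x)\,e^{\beta h_g}.$$
Taking $\beta=0$ proves that (i) and (ii) are equivalent. General $\beta$ shows that, under $G(x,\sigma)$, the ratio $r/\sigma^2$ tends to $h_g$ in probability, with bounded exponential moments.

Consider the equivariant family of measures $e^{-d^2(x,y)/2\sigma^2}dv(y)/\zeta(o,\sigma)$ on $X\cup\partial X$. By the above, any weak limit is carried by $\partial X$, has mass $c(x)/c(o)$, and satisfies $d\mu_x=e^{-h_gb_\xi(x)}d\mu_o$. By Proposition \ref{prop:gibbs}, it is the Patterson--Sullivan density.

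For the same reason, for fixed $x$, the convex functions
$$F_\sigma(x')=\frac1{2\sigma^2}\int_X\big[d^{\,2}(x',y)-d^{\,2}(x,y)\big]\,p(y|\,x,\sigma)\,dv(y)$$
converge pointwise, hence locally uniformly, to
$$F(x')=\frac{h_g}{\mu_x(\partial X)}\int\big[b_\xi(x')-b_\xi(x)\big]\,d\mu_x(\xi).$$
This limit is strictly convex, by (\ref{eq:hess}) and full support. Therefore the minimisers of $F_\sigma$ converge to $x$ if and only if $\nabla F(x)=0$. Since $\nabla F(x)=-\nabla\log c(x)$, (i) and (iii) are equivalent. \eop

\section{Existence of balanced metrics: infinite dispersion}\label{sec:inf}

The aim of this section is the following proposition. Its essential feature is that the constants do not depend on $M$.

\begin{proposition}[Constant Margulis function]\label{prop:unif}
For every $n\geq2$ there is an integer $\ell$, and for every $\eta>0$ there is $\delta=\delta(n,\eta)>0$, with the following property. If $(M,g)$ is a closed $n$-manifold with $\delta_\ell(g)\leq\delta$, then there is $f\in C^\infty(M)$, with $\|f\|_{C^2}\leq\eta$, such that
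$$g_f=(1+f/h^2)\,g$$
has negative curvature, entropy $n-1$, and constant Margulis function.
\end{proposition}

Paragraph \ref{subsec:homotopy} sets up a homotopy of equations and states an energy inequality. Paragraph \ref{subsec:apriori} shows that solutions cannot leave a small neighbourhood of $0$. Paragraph \ref{subsec:degree} concludes by a degree argument. All derivatives and volumes refer to $g$, and the index $\xi$ is often omitted. It is enough to treat small $\eta$.

\subsection{From harmonic measure to Patterson--Sullivan measure}\label{subsec:homotopy}

Let $f$ be smooth and small in $C^2$, so that $g_f$ has negative curvature. Let $B_\xi$ be $h$ times the Busemann function of $g_f$, and put $w_\xi=B_\xi-S^0_\xi$. Since $|\nabla B|^2=h^2+f$,
\begin{equation}\label{eq:eikonal}
2\langle\nabla S^0,\nabla w\rangle+|\nabla w|^2=f-e,\qquad\text{where } e=|\nabla S^0|^2-h^2.
\end{equation}
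Define
$$\size(f)=\max\Big\{\|f\|_{C^2},\ \sup_\xi\|\nabla w_\xi\|_{C^2}\Big\},\qquad \varepsilon_k=\sup_\xi\|e_\xi\|_{C^{k+2}}.$$
Here a $C^j$ norm is the largest of the supremum norms of the derivatives of order at most $j$. The size is continuous for the $C^\infty$ topology.

For $\tau\in[0,1]$, apply Proposition \ref{prop:gibbs} to the cocycle $S^0+\tau w$. This gives $P$ and $\mu$, with $|P|\leq\size(f)$. Put
$$S=S^0+\tau w+Pb,\qquad p=e^{-S},\qquad q=-\Delta w+2\langle\nabla S^0,\nabla w\rangle+\tau|\nabla w|^2,$$
$$m(x)=\int p_\xi(x)\,d\mu(\xi),\qquad Q(f,\tau)(x)=\int p_\xi(x)\,q_\xi(x)\,d\mu(\xi).$$
Normalise $\mu$ by $\max m=1$. Then $m$ and $Q$ are smooth functions on $M$, which depend continuously on $(f,\tau)$. Because $e^{-S^0}$ is harmonic,
\begin{equation}\label{eq:lapp}
\Delta p=\tau\,pq+P\,p\,\big[\,2\langle\nabla S^0+\tau\nabla w,\nabla b\rangle+P-\Delta b\,\big].
\end{equation}

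The homotopy is the family of equations
\begin{equation}\label{eq:homotopy}
(1-t)f+t\,Q(f,\tau)=0,\qquad(t,\tau)\in I=\big([0,1]\times\{0\}\big)\cup\big(\{1\}\times[0,1]\big).
\end{equation}
At $(0,0)$, it reads $f=0$. At $(1,1)$, it is a form of Yue's identity between the entropy and the average mean curvature of horospheres~\cite{yue,wu}.

By (\ref{eq:hess}) and Proposition \ref{prop:poisson}, suppose from now on that $\size(f)\leq\eta\leq1$ and that $\eta$ and $\delta_\ell(g)$ are so small, in terms of $n$, that the following hold. Volumes of balls grow at most like $e^{nr}$, the square bracket in (\ref{eq:lapp}) is at least $1/2$, and
\begin{equation}\label{eq:convex}
|\nabla S|,\,|\nabla B|\leq n,\qquad|\nabla^2B|\leq n^2,\qquad(\nabla^2B+dS\otimes dB)(v,v)\geq\tfrac12|v|^2.
\end{equation}
Indeed, in hyperbolic space with $f=0$, the bracket equals $h$, and the last tensor equals $h(g-db^2)+h^2db^2$.

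Call \emph{weight} a positive Lipschitz function $\phi$ on $X$ with $|\nabla\phi|\leq6n\phi$ and $\phi=O(e^{-3n\,d(o,\cdot)})$. Put
$$E_k(\xi)^2=\sum_{j=1}^{k+2}\int_X\phi\,p\,|\nabla^jw|^2.$$

\begin{lemma}[Energy inequality]\label{lem:energy}
There is $k_0=k_0(n)$ such that, for all $k\geq k_0$, all weights $\phi$, and all $\xi$,
\begin{equation}\label{eq:energy}
C^{-1}E_k(\xi)^2\leq-\int_X\phi\,\langle\nabla^k(pq),\nabla^k\Delta f\rangle+C(\eta+\varepsilon_k)^2\int_X\phi\,p,
\end{equation}
\begin{equation}\label{eq:aux}
\sum_{j\leq k}\int_X\phi\,p^{-1}|\nabla^j(pq)|^2+\sum_{j\leq k+1}\int_X\phi\,p\,|\nabla^jf|^2\leq C\,E_k(\xi)^2+C\varepsilon_k^2\int_X\phi\,p.
\end{equation}
The constant $C$ depends only on $n$, $k$, and the $C^{k+3}$ norms of $R$, $\nabla S^0$ and $\nabla b$.
\end{lemma}

The proof is in Appendix \ref{app:energy}. The lemma is useful because $f$ does not depend on $\xi$. Integration of (\ref{eq:energy}) against $\mu$ therefore replaces $pq$ by $Q$, however singular $\mu$ may be.

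Fix $k_1=k_0+n+4$. Fix $\ell$ so large that Proposition \ref{prop:poisson} holds with $j=k_1+3$, and that the constants of Lemma \ref{lem:energy}, for $k\leq k_1$, depend only on $n$.

\subsection{A uniform a priori estimate}\label{subsec:apriori}

\begin{lemma}[No solution of intermediate size]\label{lem:gap}
(i) Every solution of (\ref{eq:homotopy}) of size at most $\eta$ has $P=0$ and $m\equiv1$.\\
(ii) For each sufficiently small $\eta$, there is $\delta(n,\eta)>0$ such that, if $\delta_\ell(g)\leq\delta(n,\eta)$, no smooth solution of (\ref{eq:homotopy}), for any $(t,\tau)\in I$, has size exactly $\eta$.
\end{lemma}

\pf For (i), if $\tau=0$ then $\mu$ is harmonic measure and there is nothing to prove. Otherwise $t=1$ and $Q=0$. Integrating (\ref{eq:lapp}) against $\mu$ shows that $\Delta m$ is $P$ times a positive function. Since $M$ is closed, $P=0$ and $m$ is constant.

Suppose that (ii) fails. Then there are manifolds $(M_i,g_i)$ and solutions $f_i$, with parameters $(t_i,\tau_i)$, such that
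$$\size(f_i)=\eta_i\to0,\qquad\delta_\ell(g_i)\to0,\qquad\varepsilon_{k_1}(g_i)\leq\eta_i^2.$$
A contradiction is obtained in four steps. Constants are independent of $i$.

\emph{Step 1: higher derivatives.} Drop the index $i$, and take $k=k_1$ and $\phi=e^{-3n\,d(x_0,\cdot)}$, with $x_0$ arbitrary. Multiply (\ref{eq:energy}) by $t$, integrate against $\mu$, and use $tQ=-(1-t)f$ and $m\equiv1$. This gives
$$C^{-1}t\int E_k^2\,d\mu\leq(1-t)\int_X\phi\,\langle\nabla^kf,\nabla^k\Delta f\rangle+C\eta^2.$$
By integration by parts, and interpolation on unit balls with $|f|\leq\eta$, the last integral is at most
$$-C^{-1}\sum_{j\leq k+1}\int_X\phi\,|\nabla^jf|^2+C\eta^2.$$
Together with (\ref{eq:aux}), also integrated against $\mu$, this yields
$$\sum_{j\leq k+1}\int_X\phi\,|\nabla^jf|^2\leq C\eta^2,$$
for every $t\in[0,1]$. Hence the $H^{k+1}$ norm of $f$ on every unit ball is at most $C\eta$.

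Now fix any $\xi$, and use (\ref{eq:energy}) with $k-1$ in place of $k$. Divide by $p_\xi(x_0)$, and note that $p_\xi/p_\xi(x_0)\leq e^{n\,d(x_0,\cdot)}$. The Cauchy--Schwarz inequality, (\ref{eq:aux}) and the bound on $f$ give $E_{k-1}(\xi)^2\leq C\eta^2p_\xi(x_0)$. By the Sobolev embedding,
\begin{equation}\label{eq:higher}
\|f\|_{C^4}+\sup_\xi\|\nabla w_\xi\|_{C^3}\leq C\eta.
\end{equation}

\emph{Step 2: passage to the limit.} Choose $(x_i,\xi_i^*)$ at which the size of $f_i$ is attained. Take $x_i$ as base point, and identify $X_i$ with $\mathbb H^n$ as in Paragraph \ref{subsec:poisson}. By (\ref{eq:higher}), along a subsequence, $f_i/\eta_i$ converges in $C^3_{\rm loc}$ to a function $F$ which is bounded in $C^3(\mathbb H^n)$. One may also assume that $t_i\to t$, and that the probability measures $\mu_i$ converge weakly to some $\mu_\infty$.

By Proposition \ref{prop:poisson}, $p_{i,\xi}(x)\to e^{-hb_\xi(x)}$ uniformly in $\xi$. Since $m_i\equiv1$,
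$$\int e^{-hb_\xi(x)}\,d\mu_\infty(\xi)=1\qquad\text{for all }x\in\mathbb H^n.$$
By uniqueness in the Herglotz representation, $\mu_\infty$ is the uniform measure.

Let $\xi_i\to\xi$. By (\ref{eq:higher}) and (\ref{eq:eikonal}), the functions $w_{i,\xi_i}/\eta_i$ are precompact in $C^3_{\rm loc}$. Every limit $U$ vanishes at $o$, has bounded gradient, and satisfies
\begin{equation}\label{eq:transport}
YU=-F/2h,\qquad\text{where }Y=-\nabla b_\xi.
\end{equation}
These conditions determine $U$. Indeed, the difference of two solutions is Lipschitz and constant on each geodesic ending at $\xi$, and any two such geodesics approach each other. Write $U=U_\xi$. As the sequence $\xi_i$ was arbitrary, $w_{i,\xi}/\eta_i\to U_\xi$ in $C^3_{\rm loc}$, uniformly in $\xi$. Dividing (\ref{eq:homotopy}) by $\eta_i$ now gives
\begin{equation}\label{eq:limit}
(1-t)F(x)+t\int\big(F-\Delta U_\xi\big)(x)\;e^{-hb_\xi(x)}\,d\mu_\infty(\xi)=0.
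\end{equation}
The integral is the uniform average over the directions at $x$.

\emph{Step 3: the limit equation.} Write $\Delta=Y^2-hY+\Delta_H$, where $\Delta_H$ is the Laplacian of the horospheres centred at $\xi$. The flow $\psi_r$ of $Y$ maps horospheres to horospheres, by homotheties of ratio $e^{-r}$. By (\ref{eq:transport}), for $x,x'$ on the same horosphere,
$$2h\,[U(x)-U(x')]=\int_0^\infty\big[F(\psi_rx)-F(\psi_rx')\big]\,dr.$$
It follows that
$$2h\,(F-\Delta U)=YF+hF-\int_0^\infty e^{-2r}\,(\Delta_HF)\circ\psi_r\;dr.$$

Let $A_x(r)$ be the mean of $F$ over the sphere of centre $x$ and radius $r$. Average the last identity over the directions at $x$. The term $YF$ has mean zero. The mean of $(\Delta F)(\psi_rx)$ is $A_x''+h\coth(r)A_x'$, so that of $(\Delta_HF)(\psi_rx)$ is $h(1+\coth r)A_x'$. Since $e^{-2r}(1+\coth r)=\coth r-1$, integration by parts turns (\ref{eq:limit}) into
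\begin{equation}\label{eq:levy}
\Big(1-\frac t2\Big)F(x)=\frac t2\int_0^\infty\frac{A_x(r)-F(x)}{\sinh^2r}\,dr.
\end{equation}

\emph{Step 4: the maximum principle.} Translate $F$ by isometries along a maximising sequence. A subsequence converges in $C^2_{\rm loc}$ to a solution of (\ref{eq:levy}) which attains its maximum, equal to $\sup F$. At that point the right-hand side is non-positive, so $\sup F\leq0$. The same holds for $-F$. Thus $F=0$, and $U_\xi=0$ for all $\xi$. This contradicts the choice of $(x_i,\xi_i^*)$. \eop

\subsection{The degree argument}\label{subsec:degree}

The combination of Galerkin approximation with coercivity in a high Sobolev norm follows an idea of Kato~\cite{kato}.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:unif}\,: } Choose $\delta$ so small that Lemma \ref{lem:gap} applies and, by Proposition \ref{prop:poisson}, that $\size(0)<\eta$. From now on $(M,g)$ is fixed, and constants may depend on it.

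Let $\Pi_J$ be the orthogonal projection onto the span $\mathcal V_J$ of the first $J$ eigenfunctions of $\Delta$. The set $\Omega_J=\{f\in\mathcal V_J:\size(f)<\eta\}$ is a bounded open neighbourhood of $0$. The maps
$$f\longmapsto(1-t)f+t\,\Pi_JQ(f,\tau),\qquad(t,\tau)\in I,$$
form a homotopy on $\overline{\Omega}_J$, starting from the identity. By the Brouwer degree, one of them has a zero $f_J\in\overline{\Omega}_J$, with parameters $(t_J,\tau_J)$, such that
\begin{equation}\label{eq:alternative}
(t_J,\tau_J)=(1,1)\qquad\text{or}\qquad\size(f_J)=\eta.
\end{equation}

It will be shown that $(f_J)$ is bounded in every Sobolev space. Drop the index $J$ and let $k\geq k_0$. Use the weight
$$\phi(x)=e^{-3n\,d(o,x)}\Big/\sum_{\gamma\in\Gamma}e^{-3n\,d(o,\gamma x)},$$
for which $\int_X\phi\,u=\int_Mu$ whenever $u$ is $\Gamma$-invariant. Put $\mathcal E^2=\int E_k^2\,d\mu$. Since $|\nabla\log m|\leq n$, one has $C^{-1}\leq m\leq1$. Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality give
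$$C^{-1}\mathcal E^2\leq-\int_M\langle\nabla^kQ,\nabla^k\Delta f\rangle+C,\qquad\|Q\|_{H^k}+\|f\|_{H^{k+1}}\leq C(\mathcal E+1).$$
The operator $(\nabla^*)^k\nabla^k-(-\Delta)^k$ has order at most $2k-2$. Therefore
$$-\int_M\langle\nabla^kQ,\nabla^k\Delta f\rangle\leq\int_MQ\,(-\Delta)^{k+1}f+C\|Q\|_{H^k}\|f\|_{H^k}.$$
By interpolation, since $|f|\leq\eta$, the last term is at most an arbitrarily small multiple of $\mathcal E^2$, plus a constant. Moreover $(-\Delta)^{k+1}f\in\mathcal V_J$, so the equation gives
$$t\int_MQ\,(-\Delta)^{k+1}f=-(1-t)\int_Mf\,(-\Delta)^{k+1}f.$$
It follows that $t\,\mathcal E^2+(1-t)\|f\|^2_{H^{k+1}}\leq C$. Hence $\|f\|_{H^{k+1}}\leq C$, independently of $J$.

A subsequence of $(f_J,t_J,\tau_J)$ thus converges, in $C^\infty(M)\times I$, to a solution of (\ref{eq:homotopy}) of size at most $\eta$, which still satisfies (\ref{eq:alternative}). By Lemma \ref{lem:gap}, its parameters are $(1,1)$, and it has $P=0$ and $m\equiv1$. Then $S=B$, so $e^{-B_\xi(x)}d\mu(\xi)$ is an equivariant family of probability measures. By Proposition \ref{prop:gibbs}, applied to the metric $g_f$, this is the Patterson--Sullivan density of $g_f$, and the entropy of $g_f$ is $h$. By Proposition \ref{prop:infinite}, the Margulis function of $g_f$ is constant. \eop

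\section{Existence of balanced metrics: finite dispersion}\label{sec:fin}

In this section, no pinching is assumed.

\begin{proposition}[Balanced metrics and scalar curvature]\label{prop:small}
For a closed manifold $(M,g)$ of negative sectional curvature, the following are equivalent.\\
(i) The scalar curvature of $g$ is constant.\\
(ii) For all sufficiently small $\sigma>0$, there is $u_\sigma\in C^\infty(M)$ such that $e^{2u_\sigma}g$ is $\sigma$-balanced, and $u_\sigma\to0$ in $C^\infty(M)$ as $\sigma\to0$.
\end{proposition}

Paragraph \ref{subsec:lin} studies the normalising factor as a function of the metric. Its derivative is an operator of order $-1$, whose inverse loses a derivative. Paragraph \ref{subsec:nm} therefore solves the equation by an iteration of Nash--Moser type~\cite{moser}.

\subsection{The normalising factor and its derivative}\label{subsec:lin}

Write $\|\cdot\|_k$ for the norm of $H^k(M)$. Fix an integer $r$, large in terms of $n$. Let $\mathcal U$ be the set of smooth $u$ with $\|u\|_{2r}<\rho$, where $\rho$ is so small that $e^{2u}g$ has negative curvature.

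For $z\in T_xM$, let $\mathrm E(z)$ be the image of $e^{-u(x)}z$ under the exponential map of $e^{2u}g$. Let $\theta(z)$ be the Jacobian of $\mathrm E$, from the Lebesgue measure of $(T_xM,g)$ to the volume of $e^{2u}g$. Let $\varphi(z)=(2\pi)^{-n/2}e^{-|z|^2/2}$. The normalising factor of $e^{2u}g$ is
$$(2\pi\sigma^2)^{n/2}\,\big[1+\sigma^2\,\Phi_\sigma(u)\big],\qquad\text{where }\ \Phi_\sigma(u)(x)=\int_{T_xM}\frac{\theta(\sigma z)-1}{\sigma^2}\,\varphi(z)\,dz.$$

Differentiate the geodesic and Jacobi equations, and apply Gronwall's lemma and the interpolation inequalities for $C^j$ norms. For $u\in\mathcal U$, this gives
\begin{equation}\label{eq:ode}
|\nabla^jd\mathrm E(z)|+|\nabla^j\theta(z)|\leq C_j\,e^{C_j|z|}\,(1+\|u\|_{C^{j+4}}).
\end{equation}
Derivatives with respect to $u$ likewise grow at most exponentially in $|z|$, and the factor $\varphi$ absorbs this growth.

The function $\theta-1$ vanishes to second order at $z=0$, with quadratic term $-\frac16\mathrm{Ric}$~\cite{gray}. By Taylor's formula, $\Phi_\sigma(u)$ is thus smooth in $(\sigma,u)$ up to $\sigma=0$, and
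\begin{equation}\label{eq:scal}
\Phi_0(u)=-\tfrac16\operatorname{scal}(e^{2u}g).
\end{equation}
Let $L=L_{\sigma,u}$ be the derivative of $\Phi_\sigma$ at $u$. For $0\leq\sigma\leq1$ and $u,u+f\in\mathcal U$, the same estimates give
\begin{equation}\label{eq:tame}
\begin{gathered}
\|\Phi_\sigma(u)\|_k\leq C_k(1+\|u\|_{k+r}),\qquad\|Lf\|_r\leq C\|f\|_{2r},\\
\|\Phi_\sigma(u+f)-\Phi_\sigma(u)-Lf\|_r\leq C\|f\|_{2r}^2.
\end{gathered}
\end{equation}
If $g$ has constant scalar curvature $s<0$, then (\ref{eq:scal}) gives $L_{0,0}=\frac13(h\Delta+s)$, which is invertible on $C^\infty(M)$.

\begin{lemma}[Inverse of the derivative]\label{lem:inverse}
Assume that $g$ has constant scalar curvature. If $\rho$ and $\sigma>0$ are small enough, and $u\in\mathcal U$, then $L$ is invertible on $C^\infty(M)$. Moreover, for every $k\geq0$,
$$\|L^{-1}v\|_k\leq C_k\,\sigma^{-C_k}\big(\|v\|_{k+1}+\|u\|_{k+r}\|v\|_1\big).$$
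\end{lemma}

The proof is in Appendix \ref{app:inverse}.

\subsection{Solution of the equation}\label{subsec:nm}

\noindent\textbf{Proof of Proposition \ref{prop:small}\,: } If (ii) holds, then $\Phi_0(0)$ is the limit of the constant functions $\Phi_\sigma(u_\sigma)$. By (\ref{eq:scal}), this gives (i).

Assume (i), and put $\Psi_\sigma=\Phi_\sigma+s/6$. Since $\Psi_0(0)=0$ and $L_{0,0}$ is invertible, the equation $\Psi_\sigma(u)=0$ has a formal solution in powers of $\sigma$. Borel's lemma then gives smooth functions $u_0=u_0(\sigma)$, tending to $0$ in $C^\infty$, such that $\|\Psi_\sigma(u_0)\|_r$ tends to zero faster than any power of $\sigma$. Choose $\Lambda_0(\sigma)$, growing faster than any power of $1/\sigma$, with $\|\Psi_\sigma(u_0)\|_r\leq\Lambda_0^{-10r}$.

Put $\Lambda_{j+1}=\Lambda_j^{3/2}$, and let $\pi_j$ be the spectral projection of $(1-\Delta)^{1/2}$ onto $[0,\Lambda_j]$. Define
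$$f_j=L_{\sigma,u_j}^{-1}\Psi_\sigma(u_j),\qquad u_{j+1}=u_j-\pi_jf_j,\qquad e_j=\|\Psi_\sigma(u_j)\|_r.$$
Below, $K$ denotes constants of the form $C_k\sigma^{-C_k}$, independent of $j$. As long as the iterates stay in $\mathcal U$, (\ref{eq:tame}) and Lemma \ref{lem:inverse} give
$$\|f_j\|_0\leq Ke_j,\qquad\|f_j\|_k\leq K(1+\|u_j\|_{k+2r}),$$
$$1+\|u_{j+1}\|_{k+2r}\leq K\Lambda_j^{2r}(1+\|u_j\|_{k+2r}).$$
Since $\prod_{i<j}\Lambda_i\leq\Lambda_j^2$, it follows that $\|f_j\|_k\leq K^{j+1}\Lambda_j^{4r}$ for every $k$.

Suppose, by induction, that $e_i\leq\Lambda_i^{-10r}$ for $i\leq j$. Then $\|\pi_if_i\|_{2r}\leq K\Lambda_i^{-8r}$, so $u_{j+1}\in\mathcal U$ if $\sigma$ is small. Taking $k=22r$, (\ref{eq:tame}) yields
$$e_{j+1}\leq C\|(1-\pi_j)f_j\|_{2r}+C\|\pi_jf_j\|_{2r}^2\leq K^{j+1}\Lambda_j^{-16r}\leq\Lambda_{j+1}^{-10r}.$$
By the choice of $\Lambda_0$, the last inequality holds for all $j$ at once when $\sigma$ is small. This completes the induction.

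Finally, for every $k$, interpolation gives
$$\|f_j\|_k\leq C\|f_j\|_0^{1/2}\|f_j\|_{2k}^{1/2}\leq K^{j+1}\Lambda_j^{-3r}.$$
The sum of these bounds over $j$ is finite, and tends to zero with $\sigma$. Thus $u_j$ converges in $C^\infty$ to a solution $u_\sigma$ of $\Psi_\sigma(u_\sigma)=0$, and $u_\sigma\to0$ in $C^\infty$. \eop

\section{Application to pinched manifolds}\label{sec:main}

The two existence results can now be combined, under an assumption on sectional curvature alone.

\begin{proposition}[Main result]\label{prop:main}
For every $n\geq2$, there is $\delta(n)>0$ with the following property. Let $M$ be a closed $n$-manifold which has a metric of sectional curvature in $[-1-\delta(n),-1]$. Then, for each $\sigma\in(0,\infty]$, the manifold $M$ has a smooth $\sigma$-balanced metric of negative curvature.
\end{proposition}

\pf First, smooth the metric by the Ricci flow~\cite{bmr}. The flow exists, with bounded curvature, up to a time $t_0(n)$. At that time, each derivative of the curvature is bounded in terms of $n$ and its order. Let $D$ be the difference between the curvature tensor and the tensor of constant curvature $-1/(1+2ht)$. In an evolving orthonormal frame, $|(\partial_t-\Delta)D|\leq C|D|$. By the maximum principle, $|D|\leq C\delta(n)$ at time $t_0$. After interpolation and rescaling, one obtains a metric $g$ for which $\delta_\ell(g)$ is as small as desired, provided $\delta(n)$ is small. Proposition \ref{prop:unif} now settles the case $\sigma=\infty$.

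Next, the equation $\operatorname{scal}(e^{2u}g)=-n(n-1)$ has the constants $\pm C\delta_\ell(g)$ as super- and subsolutions. It has a smooth solution between them, which is small in $C^2$ by elliptic estimates on unit balls of $X$. So $M$ has a negatively curved metric of constant scalar curvature. By Proposition \ref{prop:small}, it has a negatively curved $\sigma'$-balanced metric $g'$, for some $\sigma'>0$. For any finite $\sigma$, the metric $(\sigma/\sigma')^2g'$ is $\sigma$-balanced. \eop

\begin{proposition}[Manifolds with no symmetric model]\label{prop:gt}
For every $n\geq4$, there is a closed $n$-manifold $M$ such that the following hold.\\
(i) No metric of negative curvature on $M$ is locally symmetric. For every such metric, the isometry group of $X$ is discrete.\\
(ii) $M$ has a metric of negative curvature with constant Margulis function.\\
(iii) For each $0<\sigma<\infty$, $M$ has a metric of negative curvature for which the maximum likelihood estimate of $x$ in (\ref{eq:pdf}), with $\sigma$ known, is always the centre of mass of the sample.
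\end{proposition}

\pf Choose $0<\delta\leq\delta(n)$ with $(n-1)\sqrt{1+\delta}<n$. Gromov and Thurston~\cite{gt} construct a closed $n$-manifold $M$ with curvature in $[-1-\delta,-1]$, which has no metric of constant negative curvature. Items (ii) and (iii) follow from Propositions \ref{prop:main} and \ref{prop:finite}.

By Pansu~\cite{pansu}, the conformal dimension of $\partial X$ is a quasi-isometry invariant. It is at most $(n-1)\sqrt{1+\delta}$ in the present case, and at least $n$ for a complex, quaternionic or Cayley hyperbolic space of real dimension $n$. So $M$ has no locally symmetric metric of negative curvature. By Eberlein~\cite{eberlein}, the universal cover of a closed negatively curved manifold is either symmetric or has a discrete isometry group. This gives (i). \eop

\appendices

\section{Proof of Lemma \ref{lem:energy}}\label{app:energy}

Fix $\xi$ and $k\geq4$, and put
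$$N=k+2,\qquad W=\nabla^k\Delta w,\qquad T=p^{-1}\nabla^k(pq),\qquad\omega=\phi\,p.$$
Constants $C_0$ depend only on $n$. Constants $C$ are as in the lemma. One has $|\nabla\omega|\leq7n\,\omega$, and $\omega$ is integrable. All derivatives of $w$ are bounded, so integration by parts produces no boundary terms.

\emph{Lower order terms.} Let $\mathcal L_j$ denote any sum of contractions of monomials
$$\nabla^{a_1}w\otimes\cdots\otimes\nabla^{a_i}w,\qquad i\geq1,\quad1\leq a_1,\ldots,a_i\leq j,\quad a_1+\cdots+a_i\leq N+2.$$
The coefficients are polynomials in $\tau$, $P$, and in $R$, $\nabla S^0$, $\nabla b$ and their derivatives. On each unit ball $\mathcal B$,
\begin{equation}\label{eq:moser}
\|\mathcal L_{N-1}\|_{L^2(\mathcal B)}\leq C\|\nabla w\|_{H^{N-2}(\mathcal B)}.
\end{equation}
Indeed, the factors of order at most $3$ are bounded by $\eta\leq1$. This settles monomials with at most one factor of higher order. If there are at least two such factors, the sum of their orders, each reduced by $3$, is at most $N-4$. The Gagliardo--Nirenberg--Moser product inequality~\cite{moser}, applied to $\nabla^3w$, then gives the bound $C\|\nabla^3w\|_{H^{N-4}(\mathcal B)}$.

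Interpolate the right-hand side of (\ref{eq:moser}) between $\|\nabla^Nw\|_{L^2(\mathcal B)}$ and $\sup|\nabla w|$. Then sum over a cover by unit balls of bounded multiplicity, on each of which $\omega$ is comparable to a constant. For every $\kappa>0$, this gives
\begin{equation}\label{eq:lower}
\int\omega\,|\mathcal L_{N-1}|^2\leq\kappa\int\omega\,|\nabla^Nw|^2+C_\kappa\,\eta^2\int\omega.
\end{equation}

For $j\leq k$, the tensor $p^{-1}\nabla^j(pq)$ is bounded by $C|\nabla^Nw|+|\mathcal L_{N-1}|$. By (\ref{eq:eikonal}), so is $\nabla^j(f-e)$ for $j\leq k+1$. Thus (\ref{eq:aux}) follows from (\ref{eq:moser}).

\emph{The main identity.} For a $2$-tensor $A$, define in an orthonormal frame
$$(A*W)_{i_1\ldots i_k}=\sum_{j=1}^k\sum_aA_{i_ja}\,W_{i_1\ldots i_{j-1}\,a\,i_{j+1}\ldots i_k}.$$
Apply $\nabla^k\Delta$ to (\ref{eq:eikonal}). Commuting covariant derivatives lowers the order by two, so
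\begin{equation}\label{eq:diff}
\nabla^k\Delta(f-e)=2\nabla_{\nabla B}W+2\,(\nabla^2B)*W+4\sum_{a,c}(\nabla^2B)_{ac}\nabla_a\nabla_c\nabla^kw+\mathcal L_{N-1}.
\end{equation}
On the other hand, by the definition of $q$ and the relation $\nabla p=-p\nabla S$,
\begin{equation}\label{eq:T}
T_{i_1\ldots i_k}=-W_{i_1\ldots i_k}+\sum_{j=1}^k(\nabla S)_{i_j}(\nabla^{k-1}\Delta w)_{i_1\ldots\widehat{i_j}\ldots i_k}+2\big(\nabla_{\nabla S^0+\tau\nabla w}\nabla^kw\big)_{i_1\ldots i_k}+\mathcal L_{N-2}.
\end{equation}
Each monomial in (\ref{eq:T}) contains at most $N$ derivatives of $w$ in total. Differentiate (\ref{eq:T}) along $\nabla B$, and substitute the resulting expression for $\nabla_{\nabla B}W$ into (\ref{eq:diff}). With $A=\nabla^2B+dS\otimes dB$, one finds
\begin{equation}\label{eq:identity}
\nabla^k\Delta(f-e)=-2\nabla_{\nabla B}T+2\,A*W+Z+\mathcal L_{N-1},\qquad|Z|\leq C_0|\nabla^Nw|.
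\end{equation}
Here $Z$ comes from the third terms of (\ref{eq:diff}) and (\ref{eq:T}). Neither involves a sum over the $k$ indices, which is why $C_0$ does not depend on $k$.

\emph{Integration.} Take the scalar product of (\ref{eq:identity}) with $-\omega T$, noting that $-T=W+\mathcal L_{N-1}$. The first term on the right contributes
$$\int\omega\,\nabla_{\nabla B}|T|^2=-\int|T|^2\operatorname{div}(\omega\nabla B)\geq-C_0\int\omega\,|T|^2.$$
By (\ref{eq:convex}), $2\langle A*W,W\rangle\geq k|W|^2$. Also, $|W|^2\leq n|\nabla^Nw|^2$. Young's inequality therefore gives
$$-\int\omega\,\langle T,\nabla^k\Delta f\rangle\geq\int\omega\,\Big(k|W|^2-C_0|\nabla^Nw|^2-C|\mathcal L_{N-1}|^2-C\varepsilon_k^2\Big).$$
Two integrations by parts, as in Bochner's formula applied to $\nabla^kw$, show that
$$\int\omega\,|\nabla^Nw|^2\leq2\int\omega\,|W|^2+C\int\omega\,|\mathcal L_{N-1}|^2.$$
Choose $k_0\geq4$ with $k_0/2-C_0\geq1$. For $k\geq k_0$, the last two inequalities, together with (\ref{eq:lower}) for small $\kappa$, prove (\ref{eq:energy}). \eop

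\section{Proof of Lemma \ref{lem:inverse}}\label{app:inverse}

Under the variation $f$ of $u$, the volume element changes by $nf$ times itself, and the distance between two points changes by the integral of $f$ along the geodesic joining them. Hence
\begin{equation}\label{eq:L}
\sigma^2L=n\,\mathcal A_\sigma\big[\theta(\sigma z)\varphi\big]-\int_0^1\mathcal A_{\lambda\sigma}\big[\,|z|^2\theta(\sigma z)\varphi\,\big]\,d\lambda,
\end{equation}
where
$$\mathcal A_t[a]f(x)=\int_{T_xM}a(z)\,f(\mathrm E(tz))\,dz.$$

\emph{Step 1: bounds for these operators.} Call $a$ an \emph{amplitude of order $l$} if, for all $j$,
$$|\nabla^j(a/\varphi)|\leq C_j\,e^{C_j|z|}\,(1+\|u\|_{C^{j+l}}).$$
An amplitude may depend on $t,\sigma\in(0,1]$ and $u\in\mathcal U$, but these bounds must be uniform. By (\ref{eq:ode}), the amplitudes in (\ref{eq:L}), and those in Step 2 below, have a fixed order $l_0$. Only orders $l\geq l_0$ are considered, and $r$ is taken larger than $l_0+n+4$. By the Cauchy--Schwarz inequality and the invariance of the Liouville measure, $\mathcal A_t[a]$ has norm at most $C(1+\|u\|_{C^l})$ on $H^0$.

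For each fixed vector field $Y$ on $M$, there are amplitudes $a_1,a_2,a_3$ of order $l+1$ such that
\begin{equation}\label{eq:comm}
t\,Y\mathcal A_t[a]=\mathcal A_t[a_1],\qquad t\,\mathcal A_t[a]\,Y=\mathcal A_t[a_2],\qquad\big[Y,\mathcal A_t[a]\big]=\mathcal A_t[a_3].
\end{equation}
To see this, pull back the fields $(tY,0)$, $(0,tY)$ and $(Y,Y)$ by the diffeomorphism $z\mapsto(x,\mathrm E(tz))$ from $TX$ onto $X\times X$, and integrate by parts. For $t=1$, the pulled back fields satisfy bounds of the form (\ref{eq:ode}), since the exponential map does not decrease lengths. Passing to $t<1$ divides their vertical components by $t$. For the first two fields, this is compensated by the factor $t$. For the third, it is compensated by the vanishing of the vertical component at $z=0$, since $(Y,Y)$ is tangent to the diagonal.

Put $C_a=C(1+\|u\|_{C^{l+3}})$. By (\ref{eq:comm}), for $i=\pm1$, the operator $\mathcal A_t[a]$ has norm at most $C_a$ on $H^i$, and at most $C_at^{-2}$ from $H^i$ to $H^{i+2}$. Let $\chi_j$ be the spectral projection of $(1-\Delta)^{1/2}$ onto $[2^j,2^{j+1})$. It follows that, on $H^0$,
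$$\|\chi_j\,\mathcal A_t[a]\,\chi_{j'}\|\leq C_a\,2^{-|j-j'|}\min\{1,(2^jt)^{-2}\}.$$
With $t=\lambda\sigma$, the integral of the minimum over $\lambda\in[0,1]$ is at most $2\min\{1,(2^j\sigma)^{-1}\}$. Write $\|f\|_{1,\sigma}=\|f\|_0+\sigma\|f\|_1$. Schur's test gives
\begin{equation}\label{eq:order}
\big\|\mathcal A_\sigma[a]f\big\|_{1,\sigma}+\Big\|\int_0^1\mathcal A_{\lambda\sigma}[a]f\,d\lambda\Big\|_{1,\sigma}\leq C_a\|f\|_0.
\end{equation}

\emph{Step 2: comparison with the heat semigroup.} Let $\Delta_u$ be the Laplacian of $e^{2u}g$, and let $\mathcal P_t=\mathcal A_t[\varphi]$. The function $\sigma^{-2}(\theta(\sigma z)-1)\varphi$ is an amplitude, and $\mathcal A_t[|z|^2\varphi]=(n+t\partial_t)\mathcal P_t$. So, by (\ref{eq:L}) and (\ref{eq:order}), $L$ differs from
$$h\,\sigma^{-2}\Big(\mathcal P_\sigma-\int_0^1\mathcal P_{\lambda\sigma}\,d\lambda\Big)$$
by an operator which is uniformly bounded from $\|\cdot\|_0$ to $\|\cdot\|_{1,\sigma}$.

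On $X$, with the metric $e^{2u}g$, the kernel of $\mathcal P_t$ is $(2\pi t^2)^{-n/2}e^{-d^2/2t^2}\theta^{-1}$. Applying $\partial_t-t\Delta_u$ replaces the factor $\theta^{-1}$ by
$$t\left[\frac{(\frac12\Delta_ud^2-n)\,\theta^{-1}+\langle\nabla d^2,\nabla\theta^{-1}\rangle}{t^2}-\Delta_u\theta^{-1}\right].$$
The numerator vanishes to second order on the diagonal, and $\theta\geq1$. Thus $(\partial_t-t\Delta_u)\mathcal P_t=t\,\mathcal A_t[a]$ for an amplitude $a$. By Duhamel's formula and (\ref{eq:comm}), $\mathcal P_t-e^{t^2\Delta_u/2}$ has norm $O(t^2)$ on $H^0$, and $O(t)$ from $H^0$ to $H^1$. Consequently
$$L=\mathcal H+\mathcal R,\qquad\mathcal H=h\,\Delta_u\int_0^1\lambda^2e^{\lambda^2\sigma^2\Delta_u/2}\,d\lambda,\qquad\|\mathcal Rf\|_{1,\sigma}\leq C\|f\|_0.$$
For $y\geq0$, the integral $\int_0^1\lambda^2e^{-\lambda^2y/2}d\lambda$ is comparable to $(1+y)^{-3/2}$. Hence $\|\mathcal Hf\|_{1,\sigma}$ is comparable to $\|\Delta_u(1-\sigma^2\Delta_u)^{-1}f\|_0$.

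For fixed smooth $f$, as $\sigma$ and $\|u\|_{2r}$ tend to zero, $Lf\to\frac13(h\Delta+s)f$ and $\mathcal Hf\to\frac13h\Delta f$ in $H^0$. It follows that $\mathcal R\to s/3$ strongly on $H^0$.

\emph{Step 3: invertibility.} For $\beta\in[0,1]$, put
$$L^\beta=\mathcal H+\beta\,\mathcal R+(1-\beta)\,\tfrac s3\,(1-\sigma^2\Delta_u)^{-1/2}.$$
For small $\sigma$ and $\rho$, one has $\|f\|_0\leq C\|L^\beta f\|_{1,\sigma}$ for all $\beta$. Otherwise, there would be sequences $\beta_i$, $\sigma_i\to0$, $\|u_i\|_{2r}\to0$ and $\|f_i\|_0=1$, with $\|L^{\beta_i}f_i\|_{1,\sigma_i}\to0$. By Step 2, $\Delta_{u_i}(1-\sigma_i^2\Delta_{u_i})^{-1}f_i$ is then bounded in $H^0$. So, for each $\Lambda>0$, the part of $f_i$ corresponding to eigenvalues of $-\Delta_{u_i}$ above $\Lambda$ has norm at most $C(\Lambda^{-1}+\sigma_i^2)$. The remaining part is bounded in $H^1$. A subsequence therefore converges in $H^0$, to a function $f$ of norm one with $(h\Delta+s)f=0$. This is impossible, since $s<0$.

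The operator $L^0$ is a strictly negative function of $\Delta_u$, of order $-1$, and so is an isomorphism from $H^0$ onto $H^1$. By the method of continuity, so is $L^1=L$.

\emph{Step 4: higher norms.} By (\ref{eq:L}), (\ref{eq:comm}) and (\ref{eq:order}), an iterated commutator of $L$ with $j$ fixed vector fields has norm at most $C_j\sigma^{-3}(1+\|u\|_{j+r})$ from $H^0$ to $H^1$. Let $Lf=v$, with $v$ smooth. Difference quotients along the flows of these fields show, by induction, that $f$ is smooth. Commuting $k$ vector fields through $L$ gives
$$\|f\|_k\leq C_k\,\sigma^{-3}\Big(\|v\|_{k+1}+\sum_{j=1}^k(1+\|u\|_{j+r})\,\|f\|_{k-j}\Big).$$
The estimate of the lemma follows by induction on $k$, using the interpolation inequalities and the bound $\|u\|_r\leq\rho$. \eop

\end{document}
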